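# A short proof of the exact convergence condition for a parallel splitting augmented Lagrangian-based method

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the parallel splitting method of Yan and Wen for separable variational inequalities with $m$ blocks. Their convergence theorem is false as stated for every $m\ge2$, so it cannot be proved at its stated strength. We give a counterexample and a short proof of the best possible replacement. Fix the constraint matrices, the moduli of strong monotonicity, the penalty matrix and the multiplier stepsize. Then the method converges from every starting point, on every solvable problem with closed convex sets and continuous mappings having those moduli, if and only if one explicit matrix is positive definite. Sufficiency follows from one monotonicity inequality and the polarization identity. For $m\ge3$, the original statement becomes true when its eigenvalue constants are multiplied by $m$, and no smaller factor works.

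**Keywords:** variational inequality; separable structure; parallel splitting method; convergence; counterexample

## 1 Introduction

We consider the following structured variational inequality: Find $u^*=(x^*,\lambda^*)\in\mathcal X\times\mathcal R^l$ such that

$$
(x-x^*)^T\{f(x^*)-A^T\lambda^*\}\ge0\quad\forall x\in\mathcal X,\qquad Ax^*=b,\tag{1.1}
$$

where

$$
x=(x_1,\dots,x_m),\qquad f(x)=(f_1(x_1),\dots,f_m(x_m)),\qquad A=(A_1\ \cdots\ A_m),\qquad \mathcal X=\prod_{i=1}^m\mathcal X_i .
$$

Each $\mathcal X_i\subseteq\mathcal R^{n_i}$ is nonempty, closed and convex, and each $f_i$ is continuous and strongly monotone on $\mathcal X_i$ with modulus $\mu_i>0$. A solution is assumed to exist. This is problem (1.1)-(1.2) of Yan and Wen [1], who interpret it as a Stackelberg game in which a leader chooses $\lambda$ and $m$ followers choose the $x_i$.

Parallel splitting methods update all the $x_i$ at once from an augmented Lagrangian with a penalty matrix $H$. He [2] combined this update with a correction step. He, Hou and Yuan [3] showed that the uncorrected scheme can diverge. Convergence can be restored by proximal terms or nearly orthogonal blocks, as shown by Deng, Lai, Peng and Yin [4]. Wang, Desai and He [5] proved a convergence result for the uncorrected scheme with strongly convex objectives.

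The method of [1], recalled in Section 3, modifies only the multiplier update, through a stepsize $\alpha>0$. Let $\delta_i$ be the largest eigenvalue of $A_i^THA_i$. The main result of that paper, [1, Theorem 4.2], asserts convergence to a solution whenever

$$
(\alpha+m-2)\,\delta_i\le2\mu_i,\qquad i=1,\dots,m.\tag{1.2}
$$

Its other hypothesis, $2\mu_i>(m-2)\delta_i$, follows from (1.2).

**This assertion is false.** Take $m=3$, $A_i=H=1$, $b=0$, $\mathcal X_i=\mathcal R$, $f_i(x_i)=2x_i$ and $\alpha=2$. Then (1.2) holds strictly, but the method has the trajectory $x_i^k=(-2)^k$, $\lambda^k=-4(-2)^k$ (Example 5.1). The failing step is inequality (4.7) of [1]. It uses $\|\sum_i a_i\|^2\le\sum_i\|a_i\|^2$, which in general needs a factor $m$ on the right.

Our aim is therefore to find the correct statement and prove it simply. Under the assumptions above, we show that (1.2) should be replaced by

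$$
\operatorname{diag}\bigl(\mu_iI+2A_i^THA_i\bigr)-\Bigl(1+\frac\alpha2\Bigr)A^THA\succ0.\tag{1.3}
$$

Condition (1.3) implies convergence. For every choice of $A_i,\mu_i,H,\alpha$ that violates it, the method fails on a linear problem. Our theorem thus covers every choice of these parameters for which the conclusion of [1, Theorem 4.2] is valid.

The closest earlier result that we know is due to Ma, Cai, Jiang and Han [6, Theorem 3.1]. When $\alpha=1$ and the $f_i$ are gradients, the method is an instance of their preconditioned primal-dual algorithm, with dual variable $H(Ax^k-b)-\lambda^k$, and their tight condition is exactly (1.3). That case of our sufficiency result is theirs. Their proof uses an equivalence with an indefinite proximal alternating direction method, a convergence theorem for that method, and a spectral decomposition of the proximal matrix. The constant $1+\alpha/2$ also corresponds to the optimal proximal parameter of He, Ma and Yuan [7] and to the stepsize bound of Banert, Upadhyaya and Giselsson [8], both for convex minimization with stepsizes corresponding to $\alpha<2$. Our argument is direct, treats every $\alpha>0$, and does not require the $f_i$ to be gradients.

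The tools are classical. Writing a quadratic form in terms of the sum and difference of consecutive iterates is the energy method for three-level difference schemes [9]. The passage to the limit is the usual Fejér monotonicity argument. Proving sharpness through an eigenvalue at most $-1$ is also the approach of [8].

Section 2 fixes the notation, and Section 3 states the method. Section 4 proves the convergence theorem and its corollaries. Section 5 gives the counterexamples, and Section 6 concludes.

## 2 Preliminaries

For a symmetric matrix $S$, we write $\|z\|_S^2=z^TSz$, even when $S$ is indefinite. The notation $S\succ0$ ($S\succeq0$) means that $S$ is positive definite (semidefinite). Throughout, $H\succ0$ and $\alpha>0$. Define

$$
M=\operatorname{diag}(\mu_iI_{n_i}),\qquad D=\operatorname{diag}(A_i^THA_i),\qquad K=A^THA .
$$

Thus $D$ is the block diagonal part of $K$, and strong monotonicity gives

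$$
(x-x')^T\bigl(f(x)-f(x')\bigr)\ge\|x-x'\|_M^2,\qquad\forall x,x'\in\mathcal X.\tag{2.1}
$$

The analysis uses the two matrices

$$
P=M+2D-\Bigl(1+\frac\alpha2\Bigr)K,\qquad R=M+\Bigl(1-\frac\alpha2\Bigr)K .
$$

Condition (1.3) says that $P\succ0$. We also set

$$
B=\frac{R+P}2=M+D-\frac\alpha2K,\qquad N=\frac{R-P}2=K-D,\qquad
G=\begin{pmatrix}B&0\\0&(\alpha H)^{-1}\end{pmatrix}.\tag{2.2}
$$

## 3 Parallel method

**Algorithm 3.1** (Yan and Wen [1])

S0. Choose $u^0=(x^0,\lambda^0)\in\mathcal X\times\mathcal R^l$ and set $k=0$.

S1. For $i=1,\dots,m$ in parallel, find $x_i^{k+1}\in\mathcal X_i$ such that, for all $x_i\in\mathcal X_i$,

$$
(x_i-x_i^{k+1})^T\Bigl\{f_i(x_i^{k+1})-A_i^T\Bigl[\lambda^k-H\Bigl(\sum_{j\ne i}A_jx_j^k+A_ix_i^{k+1}-b\Bigr)\Bigr]\Bigr\}\ge0.\tag{3.1}
$$

S2. Set

$$
\lambda^{k+1}=\lambda^k-\alpha H(Ax^{k+1}-b),\tag{3.2}
$$

increase $k$ by one, and return to S1.

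**Remark 3.1** Formula (3.2) combines (3.2) and (3.3) of [1]. We omit the stopping test because the theorem concerns the infinite sequence. Step S1 is well defined, since a variational inequality with a continuous strongly monotone mapping on a nonempty closed convex set has exactly one solution [10, Theorem 2.3.3].

**Remark 3.2** Taken together, the inequalities (3.1) are equivalent to

$$
(x-x^{k+1})^T\bigl\{f(x^{k+1})-A^T\lambda^k+A^TH(Ax^k-b)+D(x^{k+1}-x^k)\bigr\}\ge0,\quad\forall x\in\mathcal X.\tag{3.3}
$$

## 4 Convergence result

We begin with an estimate that holds for all values of the parameters.

**Lemma 4.1** *Let $u^*$ be any solution of (1.1). The iterates of Algorithm 3.1 satisfy*

$$
\|u^k-u^*\|_G^2-\|u^{k+1}-u^*\|_G^2\ \ge\ \frac12\|x^{k+1}+x^k-2x^*\|_R^2+\frac12\|x^{k+1}-x^k\|_P^2.\tag{4.1}
$$

*Proof* Put $p=x^{k+1}-x^*$, $q=x^k-x^*$ and $y=\lambda^k-\lambda^*$. Since $b=Ax^*$, the last two terms in the braces of (3.3) add up to $Dp+Nq$. Add (3.3) at $x=x^*$ to (1.1) at $x=x^{k+1}$, and use (2.1). This gives

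$$
y^TAp\ge\|p\|_{M+D}^2+p^TNq .
$$

By (3.2), $\lambda^{k+1}-\lambda^*=y-\alpha HAp$. Hence

$$
\frac1\alpha\|\lambda^k-\lambda^*\|_{H^{-1}}^2-\frac1\alpha\|\lambda^{k+1}-\lambda^*\|_{H^{-1}}^2
=2y^TAp-\alpha\|p\|_K^2\ge2\|p\|_B^2+2p^TNq .
$$

Add $\|q\|_B^2-\|p\|_B^2$ to both sides. The left side becomes the left side of (4.1). By (2.2), the right side becomes

$$
\|p\|_B^2+\|q\|_B^2+2p^TNq=\frac12\|p+q\|_R^2+\frac12\|p-q\|_P^2.\qquad\square
$$

**Theorem 4.2** *Fix the matrices $A_i$ and $H\succ0$ and the numbers $\mu_i>0$ and $\alpha>0$.*

(a) *Suppose that $P\succ0$. Let each $\mathcal X_i$ be nonempty, closed and convex, let each $f_i$ be continuous and strongly monotone on $\mathcal X_i$ with modulus $\mu_i$, and let (1.1) have a solution. Then, from every starting point, the sequence $\{u^k\}$ converges to a solution of (1.1).*

(b) *Suppose that $P$ is not positive definite. Then, for the solvable problem with $\mathcal X_i=\mathcal R^{n_i}$, $f_i(x_i)=\mu_ix_i$ and $b=0$, there is a starting point from which $\{x^k\}$ does not converge.*

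*Proof* (a) We first check that $R\succ0$. If $\alpha\le2$, then $R\succeq M\succ0$. If $\alpha>2$, note that the block diagonal part $P_d=M+(1-\alpha/2)D$ of $P$ is positive definite, so

$$
(\alpha+2)R=(\alpha-2)P+4P_d\succ0 .
$$

By (2.2), $G\succ0$ as well.

Summing (4.1) over $k$ shows that $\{u^k\}$ is bounded and that both $x^{k+1}+x^k-2x^*$ and $x^{k+1}-x^k$ tend to zero. Thus $x^k\to x^*$.

Let $\bar\lambda$ be a cluster point of $\{\lambda^k\}$. Passing to the limit in (3.3) along the corresponding subsequence, and using $Ax^*=b$, shows that $\bar u=(x^*,\bar\lambda)$ solves (1.1). By Lemma 4.1 applied to $\bar u$, the sequence $\|u^k-\bar u\|_G$ is nonincreasing. It tends to zero along a subsequence, so $u^k\to\bar u$.

(b) This problem has the solution $u^*=0$, and the iteration reads

$$
(M+D)x^{k+1}+Nx^k=A^T\lambda^k,\qquad\lambda^{k+1}=\lambda^k-\alpha HAx^{k+1}.\tag{4.2}
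$$

For $s\ge1$, consider the symmetric matrix

$$
S(s)=M+D-\frac1sN-\frac{\alpha}{s+1}K .
$$

We have $S(1)=P$, and $S(s)\to M+D\succ0$ as $s\to\infty$. By continuity of the smallest eigenvalue, there are $s\ge1$ and $v\ne0$ with $S(s)v=0$. Substitution shows that

$$
x^k=(-s)^kv,\qquad\lambda^k=\frac{\alpha}{s+1}(-s)^{k+1}HAv
$$

satisfies (4.2). This sequence $\{x^k\}$ does not converge. $\square$

The next corollary gives the best condition that uses only $\alpha$ and the numbers $\mu_i,\delta_i$.

**Corollary 4.3** *We have $P\succ0$ if*

$$
(\alpha+2)\sum_{i=1}^m\frac{\delta_i}{\mu_i+2\delta_i}<2,\tag{4.3}
$$

*and in particular if $(m\alpha+2m-4)\delta_i<2\mu_i$ for all $i$. When $l=n_1=\dots=n_m=1$, condition (4.3) is also necessary for $P\succ0$.*

*Proof* Let $\sigma$ be the sum in (4.3). From $\|A_ix_i\|_H^2\le\delta_i\|x_i\|^2$ we get

$$
\|A_ix_i\|_H^2\le\frac{\delta_i}{\mu_i+2\delta_i}\bigl(\mu_i\|x_i\|^2+2\|A_ix_i\|_H^2\bigr).
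$$

The triangle and Cauchy-Schwarz inequalities then give $\|x\|_K^2\le\sigma\|x\|_{M+2D}^2$. Therefore

$$
\|x\|_P^2\ge\Bigl(1-\frac{(\alpha+2)\sigma}2\Bigr)\|x\|_{M+2D}^2,\tag{4.4}
$$

which proves sufficiency. The particular condition says that $(\alpha+2)\delta_i/(\mu_i+2\delta_i)<2/m$ for each $i$, so it implies (4.3).

In the scalar case, the vector with entries $x_i=A_i/(\mu_i+2\delta_i)$ has $\|x\|_K^2=\sigma^2/H$ and $\|x\|_{M+2D}^2=\sigma/H$. It gives equality in (4.4), and it is nonzero if (4.3) fails. $\square$

For $m=1$, Corollary 4.3 shows that (1.2) does suffice. For $m\ge3$, the form of (1.2) can be kept if its constants are changed.

**Corollary 4.4** *Let $m\ge3$. Suppose that $K\preceq\Gamma:=\operatorname{diag}(\kappa_iI_{n_i})$ and that*

$$
(\alpha+m-2)\kappa_i\le2\mu_i,\qquad i=1,\dots,m.
$$

*Then $P\succ0$. One may always take $\kappa_i=m\delta_i$, or take every $\kappa_i$ equal to the largest eigenvalue of $K$. If $A_i^THA_j=0$ for all $i\ne j$, one may take $\kappa_i=\delta_i$.*

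*Proof* The Cauchy-Schwarz inequality gives $K\preceq mD$. Put $c=\alpha+2-4/m$. Then $c>0$, and $\alpha+m-2-c=(m-2)^2/m>0$. Hence

$$
2P=2M+4D-(\alpha+2)K\succeq2M-cK\succeq2M-c\Gamma\succ0 .
$$

The first choice of $\kappa_i$ is admissible because $K\preceq mD$, the second by definition, and the third because $K=D$ in that case. $\square$

## 5 Numerical examples

Both examples are computed exactly. They use $\mathcal X_i=\mathcal R$, $A_i=H=1$, $b=0$ and $f_i(x_i)=\mu x_i$. Thus $\delta_i=1$, $\mu_i=\mu$, and the unique solution of (1.1) is $u^*=0$.

**Example 5.1** A divergent game with three followers.

Let $m=3$ and $\mu=\alpha=2$. The two hypotheses of [1, Theorem 4.2] are $\mu>1/2$ and $0<\alpha\le3$, and both hold strictly. Algorithm 3.1 becomes

$$
3x_i^{k+1}=\lambda^k-\sum_{j\ne i}x_j^k,\qquad\lambda^{k+1}=\lambda^k-2\sum_{i=1}^3x_i^{k+1}.
$$

Start from $u^0=(1,1,1,-4)$. Then $x_i^1=(-4-2)/3=-2$ and $\lambda^1=-4+12=8$, so $u^1=-2u^0$. By linearity,

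$$
u^k=(-2)^k(1,1,1,-4),
$$

which is unbounded. This refutes Theorem 4.2 of [1]. It also refutes Lemma 4.1 of [1], which for these data would make a fixed norm of $u^k$ nonincreasing.

**Example 5.2** Any number $m\ge2$ of followers.

By Theorem 4.2 and Corollary 4.3, the method converges from every starting point if and only if

$$
2\mu>m\alpha+2m-4 .
$$

Condition (1.2) asks only for $2\mu\ge\alpha+m-2$. The gap between the two thresholds is $(m-1)\alpha+m-2>0$. Hence [1, Theorem 4.2] has counterexamples for every $m\ge2$ and every $\alpha>0$. Table 1 compares the two ranges for $m=3$.

**Table 1** Stepsizes $\alpha$ for Example 5.2 with $m=3$

| $\mu$ | Range asserted in [1] | Exact range |
|---|---|---|
| 1 | $(0,1]$ | empty |
| 2 | $(0,3]$ | $(0,2/3)$ |
| 4 | $(0,7]$ | $(0,2)$ |
| 10 | $(0,19]$ | $(0,6)$ |

The example also shows that the factor $m$ in the choice $\kappa_i=m\delta_i$ of Corollary 4.4 is the smallest possible. If $0<\gamma<m$ and $2\mu=\gamma(\alpha+m-2)$, then $2\mu\le m\alpha+2m-4$ for large $\alpha$, and convergence fails.

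## 6 Conclusion

Condition (1.2) does not guarantee convergence of Algorithm 3.1 when there are two or more followers. For solvable problems with closed convex sets and continuous strongly monotone mappings, the correct condition is (1.3), and the single estimate (4.1) proves its sufficiency.

Two limitations remain. First, the necessity of (1.3) concerns the whole class of problems with given $A_i$ and $\mu_i$, so an individual problem may converge outside this range. Second, the analysis requires strong monotonicity in every block, and problems in which some $f_i$ is merely monotone are not covered.
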